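\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lev}[1]{\ell_0^{\le #1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newcommand{\step}{\smallskip\noindent$\bullet$ }

\title{Asymptotic Optimality of the $\ell_1$ Norm\\
among Fixed Convex Regularizers\\
for Uniform Sparse Recovery from Gaussian Measurements}
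\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_0$ pseudonorm agrees with a convex function on the Euclidean unit sphere. For a similar reason, every matrix that is injective on the $k$-sparse vectors of $\RR^d$ has its own norm whose minimization recovers all of them. We show that, for Gaussian matrices, the advantage over the $\ell_1$ norm vanishes to first order once the convex function is fixed before the matrix. Let $f$ be any convex function, with no symmetry assumed, and let $A$ be an $m\times d$ Gaussian matrix. For all $m<d$ and all $k$, the probability that $f$ recovers every $k$-sparse vector from $A$, while the $\ell_1$ norm misses some $(1-\varepsilon)k$-sparse vector, is at most $Ce^{-cm}$, where $C,c>0$ depend only on $\varepsilon$. When $k/d\to0$, we find the optimal number of measurements, which is $(2e+o(1))\,k\log(d/k)$. When $k$ is proportional to $d$, the comparison comes from a deterministic theorem about one kernel vector. In this regime it extends to all random matrices whose law is invariant under signed column permutations and whose kernel is well spread, and it has an analogue for the nuclear norm.
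\end{abstract}

\noindent{\bf Keywords}: $\ell_0$ pseudonorm, hidden convexity, optimal convex regularization, uniform recovery, null space property, strong phase transition.

\section{Introduction}

The $\ell_0$ pseudonorm of a vector of $\RR^d$ is the size of its support. Chancelier and De Lara \cite{CDL} showed that it hides a convex function: on the Euclidean unit sphere, it agrees with a proper convex lower semicontinuous function $\mathcal L_0$. One would like to use such a function to find sparse solutions of linear systems when the usual surrogate, the $\ell_1$ norm, fails. If the convex function may be built from the matrix of the system, this works as well as possible, since $2k$ generic equations then suffice to recover all $k$-sparse vectors (Proposition~\ref{pr:adapted}). A regularizer, however, is normally chosen before the matrix. Can any fixed convex function do better than the $\ell_1$ norm?

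We answer this question, to first order, for \emph{uniform} recovery, in which one matrix must serve for all sparse vectors. Let $A$ be an $m\times d$ Gaussian matrix with $m<d$. For every convex function $f$, every $k$ and every $\varepsilon\in(0,1)$, we prove that
\begin{equation}\label{eq:main}
\PP\left(\begin{array}{l}
f\text{ recovers all $k$-sparse vectors from }A,\text{ and}\\
\norm{\cdot}_1\text{ fails on some $(1-\varepsilon)k$-sparse vector}
\end{array}\right)\le Ce^{-cm},
\end{equation}
where $C,c>0$ depend only on $\varepsilon$ (Theorem~\ref{th:main}). Thus no fixed convex function improves the strong phase transition of $\ell_1$ minimization. When $k/d\to0$, we locate the optimal transition at $m\sim 2e\,k\log(d/k)$ (Theorem~\ref{th:sparse}). When $k$ is proportional to $d$, we do not compute it. Instead, we compare $f$ with the $\ell_1$ norm directly, by an argument that does not use Gaussianity (Theorem~\ref{th:orbit}).

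\smallskip
Uniform recovery by the $\ell_1$ norm from random matrices goes back to \cite{CT,Donoho}. Donoho and Tanner \cite{DT} obtained the constant $2e$ in a sufficient condition. The order $k\log(d/k)$ is known to be necessary for the $\ell_1$ norm \cite{LN,FR}, but we know of no earlier proof that the constant $2e$ is necessary, even for that norm.

The search for the best convex regularizer was formalized by Traonmilin, Vaiter and Gribonval \cite{TV,TVG,TGV}. Their criterion for uniform recovery is the probability of success when the kernel is a uniformly random line or, more generally, a uniformly random subspace \cite[(7) and (12)]{TGV}. They proved that the $\ell_1$ norm is optimal among weighted $\ell_1$ norms for $d=3$ and $k=1$. In higher dimension, they proved its optimality for substitute criteria built on restricted isometry constants. Inequality~\eqref{eq:main} deals with the original criterion, asymptotically, for all convex functions and all kernel dimensions.

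Other lower bounds for general convex penalties \cite{CM,TYR} concern one signal that is independent of the matrix. Bounds of that kind cannot give~\eqref{eq:main}. Indeed, the $\ell_1$ norm recovers any one such signal from about $2k\log(d/k)$ measurements \cite{DT,ALMT}, a factor $e$ below the uniform transition.

The difficulty in~\eqref{eq:main} is that $f$ has no symmetry. Averaging $f$ over signed permutations does not help, because a few copies that fail may dominate the average. We show that a symmetric seminorm nevertheless emerges from $f$ as $d\to\infty$, once $o(d)$ coordinates may be changed freely. The use of concentration on the permutation group to produce symmetry is due to Maurey \cite{Maurey}, and the use of the Sauer--Shelah lemma to study norms on coordinate subspaces goes back to Elton \cite{Elton}.

\smallskip
Sect.~\ref{sec:background} defines uniform recovery and treats regularizers that depend on the matrix. Sect.~\ref{sec:symmetry} constructs the limit seminorm and proves the deterministic comparison with the $\ell_1$ norm. Sect.~\ref{sec:gaussian} contains the results on Gaussian measurements. Classical inequalities and two computations are collected in Appendix~\ref{sec:appendix}.

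\section{Uniform recovery by convex minimization}\label{sec:background}

We fix the vocabulary in~\S\ref{ss:definitions}, apply hidden convexity to a known matrix in~\S\ref{ss:adapted}, and replace convex functions by seminorms in~\S\ref{ss:seminorms}.

\subsection{Background on sparse recovery}\label{ss:definitions}

We write $\norm{\cdot}$ for the Euclidean norm and $\Sph$ for its unit sphere. For a real number $k\ge0$, we put $\Lev{k}=\{x\in\RR^d\mid \ell_0(x)\le k\}$. For $S\subset\{1,\dots,d\}$, the complement of $S$ is denoted by $-S$, its indicator vector by $\one_S$, and $x_S$ is obtained from $x$ by setting the coordinates in $-S$ to zero. Convex functions take values in $\RR\cup\{+\infty\}$. A \emph{Gaussian} vector or matrix has independent standard normal entries.

\begin{definition}\label{de:recovery}
Let $X\subset\RR^d$ and $h\neq0$. A convex function $f$ \emph{recovers $X$ along $h$} if
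\[
f(x)<f(x+th),\qquad\forall x\in X,\ \forall t\in\RR\setminus\{0\}.
\]
It \emph{recovers $X$ from} a matrix $A$ if it does so along every nonzero $h\in\ker A$.
\end{definition}

The last property says that each $x\in X$ is the unique minimizer of $f$ on $\{z\mid Az=Ax\}$. We record three elementary facts.

First, if $k\ge1$ and $f$ recovers $\Lev{k}$ along some vector, then $f$ is finite on the coordinate axes, hence finite and continuous on $\RR^d$.\footnote{It follows that the set of matrices from which $f$ fails to recover $\Lev{k}$ is $\sigma$-compact. So the events considered below are measurable.}

Second, no function recovers $\Lev{k}$ along a vector $h\in\Lev{k}$, as this would require both $f(0)<f(h)$ and $f(h)<f(0)$.

Third, if the $\ell_1$ norm does not recover $\Lev{j}$ from $A$, there are a nonzero $h\in\ker A$ and a set $S$ with $|S|\le j$ such that
\begin{equation}\label{eq:nsp}
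\norm{h_S}_1\ge\norm{h_{-S}}_1 .
\end{equation}
Indeed, $\norm{x+h}_1\le\norm{x}_1$ implies~\eqref{eq:nsp} when $S$ is the support of $x$. This is one half of the null space property \cite[Chap.~4]{FR}.

\subsection{Hidden convexity when the matrix is known}\label{ss:adapted}

A subset of a Euclidean sphere is the trace of its convex hull on that sphere. This fact is used in \cite{CDL} to identify the $k$-sparse unit vectors by means of the $k$-support norm of \cite{AFS}. Applied in the space of measurements, it gives the following observation.

\begin{proposition}\label{pr:adapted}
Let $k\ge1$ and let $A$ be injective on $\Lev{k}$. Then the set
\[
\co\{x\in\Lev{k}\mid\norm{Ax}=1\}
\]
is the unit ball of a norm $f_A$ that recovers $\Lev{k}$ from $A$.
\end{proposition}

\begin{proof}
The set $X=\{x\in\Lev{k}\mid\norm{Ax}=1\}$ is compact and symmetric and spans $\RR^d$, so $f_A$ is a norm. In particular it recovers $0$. By homogeneity, it remains to consider $x\in X$. Suppose that $Az=Ax$ and $f_A(z)\le f_A(x)\le1$. Then $z$ is a convex combination of points $x^{(i)}\in X$ with positive weights, and the unit vector $Ax$ is the same combination of the unit vectors $Ax^{(i)}$. Hence $Ax^{(i)}=Ax$ for every $i$. By injectivity $x^{(i)}=x$, and so $z=x$.
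\end{proof}

A Gaussian matrix with $2k$ rows is almost surely injective on $\Lev{k}$. Therefore, independence between the regularizer and the matrix cannot be dropped from~\eqref{eq:main}.

\subsection{Reduction to seminorms}\label{ss:seminorms}

\begin{lemma}\label{le:seminorm}
For every convex $f:\RR^d\to\RR$, there is a seminorm $q$ on $\RR^d$ such that, whenever $f$ recovers $\Lev{k}$ along a vector $h$,
\begin{equation}\label{eq:admissible}
q(h)>0\quad\text{and}\quad q(x)\le q(x+h),\quad\forall x\in\Lev{k}.
\end{equation}
\end{lemma}

\begin{proof}
The set $K=\{f\le f(0)+1\}$ is a closed convex neighborhood of $0$. Let $p$ be its gauge, and put $q(v)=p(v)+p(-v)$.

Let $x\in\Lev{k}$ and $\lambda>p(x+h)$. Then $f(x/\lambda)<f((x+h)/\lambda)\le f(0)+1$, so $p(x)\le\lambda$. Thus $p(x)\le p(x+h)$, and likewise $p(-x)\le p(-x-h)$. If $q(h)=0$, then $f$ is bounded above on the line $\RR h$, hence constant on it. This contradicts $f(0)<f(h)$.
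\end{proof}

\section{Hidden symmetry in convex regularizers}\label{sec:symmetry}

In~\S\ref{ss:limit}, we attach a symmetric seminorm to any sequence of seminorms in growing dimension. In~\S\ref{ss:majorization}, we give a condition under which it respects majorization. In~\S\ref{ss:orbit}, we deduce the comparison with the $\ell_1$ norm.

\subsection{A limit seminorm}\label{ss:limit}

Let $G_d$ be the group of $d\times d$ signed permutation matrices, with the Hamming distance $\Delta(g,g')=|\{i\mid ge_i\ne g'e_i\}|$. For every $v\in\RR^d$, we have
\begin{equation}\label{eq:hamming}
\ell_0(gv-g'v)\le\Delta(g,g').
\end{equation}
From now on, $g$ is uniformly distributed on $G_d$.

Consider dimensions $d=d_n\to\infty$ and seminorms $q=q_n$ on $\RR^{d_n}$. In~\S\ref{ss:limit} and~\S\ref{ss:majorization}, vectors, index sets and events depend on $n$, and we drop this index. A sequence of events $\cE\subset G_d$ is \emph{large} if $\log\PP(\cE)=o(d)$. It is \emph{negligible} if $\PP(\cE)\le e^{-cd}$ for some $c>0$ and all large $n$. Removing a negligible event from a large one leaves a large event.

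\begin{definition}
For $\eta>0$ and $v\in\RR^d$, we put
\[
q_\eta(v)=\inf\{q(v+w)\mid\ell_0(w)\le\eta d\}.
\]
For a sequence $v$ of vectors, we define $N(v)\in[0,+\infty]$ by
\[
N(v)=\inf\bigl\{t\ge0\bigm|\text{for every }\eta>0,\text{ the event }\{q_\eta(gv)\le t\}\text{ is large}\bigr\}.
\]
\end{definition}

The quantity $q_\eta(v)$ is nonincreasing in $\eta$, and
\begin{equation}\label{eq:subadditive}
q_{\eta+\eta'}(u+v)\le q_\eta(u)+q_{\eta'}(v).
\end{equation}

\begin{proposition}\label{pr:N}
The function $N$ has the following properties.
\begin{enumerate}
\item[(a)] If $t>N(v)$, the event $\{q_\eta(gv)>t\}$ is negligible for every $\eta>0$.
\item[(b)] We have $N(u+v)\le N(u)+N(v)$, and $N(\lambda v)=|\lambda|N(v)$ for every fixed $\lambda\ne0$.
\item[(c)] We have $N(\sigma v)=N(v)$ for every sequence $\sigma$ of signed permutations, and $N(v_J)\le N(v)$ for every sequence $J$ of index sets.
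\end{enumerate}
\end{proposition}

\begin{proof}
By~\eqref{eq:hamming}, the events $\{q_{\eta/2}(gv)\le t\}$ and $\{q_\eta(gv)>t\}$ are at distance at least $\eta d/2$. By~\eqref{eq:twosets} in the Appendix, the product of their probabilities is at most $e^{-\eta^2d/64}$. If $t>N(v)$, the first event is large, so the second is negligible. This proves~(a).

The triangle inequality follows from (a) and~\eqref{eq:subadditive}, and homogeneity is clear. Invariance holds because $g\sigma$ is uniformly distributed. Finally, $v_J=(v+\sigma v)/2$, where $\sigma$ changes the signs outside $J$.
\end{proof}

\subsection{Majorization for the limit seminorm}\label{ss:majorization}

Proposition~\ref{pr:N} only handles sums with a bounded number of terms. Such sums approximate the vectors that we need in the $\ell_\infty$ norm, so we must control the remainders. This is the role of the next assumption.

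\begin{assumption}\label{as:H}
There are constants $0<\alpha\le\tau$, a sequence $h$ of vectors and a sequence $T$ of index sets such that $|T|\ge d/(2\tau)$, $\alpha\le|h_i|\le\tau$ for all $i\in T$, and the event $\cE_0=\{q(gh)\le1\}$ is large.
\end{assumption}

\begin{lemma}\label{le:bounded}
Under Assumption~\ref{as:H}, for every $\eta\in(0,1)$ there is $R(\eta)<\infty$ such that, for all large $n$,
\[
q_\eta(v)\le R(\eta)\norm{v}_\infty,\qquad\forall v\in\RR^d .
\]
\end{lemma}

\begin{proof}
Put $\beta=\eta/(12\tau)$.

\step We first prove the following claim, for all large $n$. Every index set $J$ with $|J|\ge\eta d$ has a subset $J'$, with $|J'|\ge\beta d$, such that each $v\in\RR^d$ agrees on $J'$ with a vector $u$ satisfying
\begin{equation}\label{eq:claim}
u=u_J,\qquad\norm{u}_\infty\le\frac{2\tau}{\alpha}\norm{v}_\infty,\qquad q(u)\le\frac2\alpha\norm{v}_\infty .
\end{equation}

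Let $W(g)$ be the intersection of $J$ with the support of $g\one_T$. The function $g\mapsto|W(g)|$ is $1$-Lipschitz, with mean $|J||T|/d\ge6\beta d$. By~\eqref{eq:azuma}, we have $\PP(|W(g)|<3\beta d)\le e^{-\beta^2d}$. For large $n$, independently of $J$, this is at most $\PP(\cE_0)/2$.

We partition $G_d$ into classes, the class of $g$ being formed by the matrices obtained from $g$ by changing the signs of rows indexed by $W(g)$. The set $W=W(g)$ is constant on each class. By averaging, some class with $|W|\ge3\beta d$ has at least $2^{|W|}\PP(\cE_0)/2$ of its elements in $\cE_0$. Let $\mathcal V$ be the set of the corresponding vectors $gh$. They coincide outside $W$. On $W$, they have the same absolute values, which lie in $[\alpha,\tau]$, and they have distinct sign patterns. As $\cE_0$ is large, we have for large $n$, again independently of $J$,
\[
|\mathcal V|>2^{|W|}e^{-|W|/18}\ge\sum_{i\le|W|/3}\binom{|W|}{i}.
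\]
By the Sauer--Shelah lemma, all sign patterns occur on some $J'\subset W$ with $|J'|>|W|/3\ge\beta d$. Hence the projection of $\co\mathcal V$ on the coordinates in $J'$ contains $[-\alpha,\alpha]^{J'}$.

Given $v$ with $\norm{v}_\infty=1$, choose $u^1,u^0\in\co\mathcal V$ that are equal on $J'$ to $\alpha v$ and to $0$, respectively. Since $q\le1$ on $\co\mathcal V$, the vector $u=(u^1-u^0)/\alpha$ satisfies~\eqref{eq:claim}. The claim follows by homogeneity.

\step We now iterate. Put $J_1=\{1,\dots,d\}$ and $v^{(1)}=v$. As long as $|J_t|\ge\eta d$, apply the claim to $J_t$ and $v^{(t)}$ to get $J_t'$ and $u^{(t)}$, and put $J_{t+1}=J_t\setminus J_t'$ and $v^{(t+1)}=v^{(t)}-u^{(t)}$. By induction, $v^{(t)}$ is supported in $J_t$, and
\[
\norm{v^{(t)}}_\infty\le(1+2\tau/\alpha)^{t-1}\norm{v}_\infty .
\]
The process stops after at most $1/\beta$ steps, and the last remainder has fewer than $\eta d$ nonzero entries. Therefore
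\[
q_\eta(v)\le\sum_tq(u^{(t)})\le\frac{2}{\alpha\beta}\Bigl(1+\frac{2\tau}{\alpha}\Bigr)^{1/\beta}\norm{v}_\infty .\qedhere
\]
\end{proof}

\begin{proposition}\label{pr:majorization}
Under Assumption~\ref{as:H}, we have $N(\one_T)\le1/\alpha$. Moreover, for every fixed $\lambda>0$ and every sequence $v$,
\begin{equation}\label{eq:majorization}
\norm{v}_\infty\le\lambda\ \text{ and }\ \norm{v}_1\le\lambda|T|\quad\Longrightarrow\quad N(v)\le\lambda N(\one_T).
\end{equation}
\end{proposition}

\begin{proof}\quad

\step We start with a closedness property. Suppose that, for every integer $M\ge1$, there is a sequence $v^{M}$ with $\norm{v-v^{M}}_\infty\le1/M$ and $N(v^{M})\le t$. We claim that $N(v)\le t$. Indeed, given $\eta,\delta\in(0,1)$, choose $M\ge R(\eta/2)/\delta$. By Lemma~\ref{le:bounded} and~\eqref{eq:subadditive}, for large $n$ the event $\{q_\eta(gv)\le t+2\delta\}$ contains the large event $\{q_{\eta/2}(gv^{M})\le t+\delta\}$.

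\step We prove that $N(\one_T)\le1/\alpha$. Let $|h|$ be the vector with entries $|h_i|$. As $\cE_0$ is large, $N(|h|)=N(h)\le1$. Given $M$, take an integer $M'\ge M\tau/\alpha$, and put
\[
J_a=\{i\in T\mid\alpha/|h_i|\ge a/M'\},\qquad v^{M}=\frac1{\alpha M'}\sum_{a=1}^{M'}|h|_{J_a}.
\]
Then $\norm{\one_T-v^{M}}_\infty\le\tau/(\alpha M')\le1/M$, and $N(v^{M})\le1/\alpha$ by Proposition~\ref{pr:N}. The closedness property gives the bound.

\step We prove~\eqref{eq:majorization}. By Proposition~\ref{pr:N}, we may assume that $\lambda=1$ and that $v$ has nonnegative entries. Form a list in which each index $i$ appears $\lfloor Mv_i\rfloor$ times consecutively, and deal its terms cyclically to $M$ sets $I_1,\dots,I_M$. No set receives an index twice, because $v_i\le1$. No set receives more than $|T|$ indices, because $\norm{v}_1\le|T|$. Hence $N(\one_{I_a})\le N(\one_T)$ by Proposition~\ref{pr:N}(c). The vector $v^{M}=M^{-1}\sum_a\one_{I_a}$ thus satisfies $N(v^{M})\le N(\one_T)$ and $\norm{v-v^{M}}_\infty\le1/M$. We conclude by closedness.
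\end{proof}

\subsection{A null space condition for arbitrary convex functions}\label{ss:orbit}

We say that $h\in\RR^d$ is \emph{$\kappa$-spread} if $\norm{h}_1\ge\kappa\sqrt d\,\norm{h}$, and that a subspace is $\kappa$-spread if all its vectors are. The next theorem says that, if a spread vector defeats the $\ell_1$ norm, then nearly all its signed permutations defeat any given convex function at a slightly higher sparsity level.

\begin{theorem}\label{th:orbit}
For all $\kappa,\varepsilon\in(0,1]$, there are $C,c>0$ with the following property. Let $h\in\RR^d$ be nonzero and $\kappa$-spread, let $S$ satisfy~\eqref{eq:nsp}, and let $k\ge|S|+\varepsilon d$. Then, for every convex function $f$ on $\RR^d$,
\[
\PP\bigl(f\text{ recovers }\Lev{k}\text{ along }gh\bigr)\le Ce^{-cd}.
\]
\end{theorem}

\begin{proof}
Suppose not. Then, for every $n$, there is an instance $(d,h,S,k,f)$ for which the probability exceeds $ne^{-d/n}$. Hence $d\to\infty$, and the event $\cE$ that $f$ recovers $\Lev{k}$ along $gh$ is large. By~\S\ref{ss:definitions}, $f$ is finite and $k<d$.

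Let $q$ be given by Lemma~\ref{le:seminorm}, so that $gh$ satisfies~\eqref{eq:admissible} for every $g\in\cE$. We scale $h$ so that $\norm{h}_1=d$, which gives $\norm{h}^2\le d/\kappa^2$. We scale $q$ so that $1$ is a median of the positive numbers $q(gh)$, $g\in\cE$. Then both events
\[
\cE_-=\cE\cap\{q(gh)\le1\},\qquad\cE_+=\cE\cap\{q(gh)\ge1\}
\]
are large. We discard the finitely many $n$ for which $\lfloor\varepsilon d/2\rfloor<\varepsilon d/3$.

\step First, we split the coordinates of $h$. Put $\alpha=\varepsilon/24$ and $\tau=1/(\kappa^2\alpha)$. Let $S'$ be obtained by adding to $S$ the indices of the $\lfloor\varepsilon d/2\rfloor$ entries outside $S$ that are largest in absolute value. Then
\[
\norm{h_{-S'}}_1\le(1-\varepsilon/3)\norm{h_{-S}}_1\le d/2-4\alpha d ,
\]
and $|h_i|\le3/\varepsilon\le\tau$ for $i\notin S'$. We define
\[
B=\{i\mid|h_i|>\tau\}\subset S',\qquad T=\{i\in S'\mid\alpha\le|h_i|\le\tau\},\qquad U=-(B\cup T).
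\]
We have $\norm{h_B}_1\le\norm{h}^2/\tau\le\alpha d$. The entries smaller than $\alpha$ in absolute value also contribute at most $\alpha d$ to $\norm{h}_1$. Consequently,
\begin{equation}\label{eq:margin}
\norm{h_T}_1\ge d/2+2\alpha d,\qquad\norm{h_U}_1\le d/2-2\alpha d,\qquad|B\cup T|\le k-\varepsilon d/2 .
\end{equation}
In particular $|T|\ge d/(2\tau)$. Since $\cE_-$ is large, Assumption~\ref{as:H} holds. By Proposition~\ref{pr:majorization}, $N(\one_T)$ is finite.

\step Second, we prove that $N(\one_T)>0$. Let $g\in\cE_+$ and $\ell_0(w)\le\varepsilon d/2$. The vector $u=w-gh_B$ belongs to $\Lev{k}$. By~\eqref{eq:admissible},
\[
1\le q(gh)\le q(u)+q(u+gh)\le2q(u+gh)=2q(gh_{-B}+w).
\]
Thus $q_{\varepsilon/2}(gh_{-B})\ge1/2$ on a large event, and Proposition~\ref{pr:N}(a) gives $N(h_{-B})\ge1/2$. On the other hand, $\norm{h_{-B}}_\infty\le\tau$ and $\norm{h_{-B}}_1\le d\le2\tau|T|$. By~\eqref{eq:majorization}, we get $2\tau N(\one_T)\ge N(h_{-B})\ge1/2$.

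\step Third, we compare the two vectors
\[
x=-2\tau\sign(h_T)-h_B,\qquad z=x+h=\bigl(h_T-2\tau\sign(h_T)\bigr)+h_U .
\]
By Proposition~\ref{pr:N}(c), $N(x)\ge N(x_T)=2\tau N(\one_T)$. We also have $\norm{z}_\infty\le2\tau-\alpha$ and, by~\eqref{eq:margin},
\[
\norm{z}_1=2\tau|T|-\norm{h_T}_1+\norm{h_U}_1\le(2\tau-\alpha)|T|.
\]
By~\eqref{eq:majorization}, and because $0<N(\one_T)<\infty$, we obtain
\begin{equation}\label{eq:strict}
N(z)\le(2\tau-\alpha)N(\one_T)<N(x).
\end{equation}

\step Finally, we prove the opposite inequality. Let $0<\eta\le\varepsilon/2$ and $g\in\cE$. If $\ell_0(w)\le\eta d$, then $gx+w\in\Lev{k}$ by~\eqref{eq:margin}, so $q(gx+w)\le q(gz+w)$ by~\eqref{eq:admissible}. Hence $q_\eta(gx)\le q_\eta(gz)$ on $\cE$. For $t>N(z)$, the event $\cE\cap\{q_\eta(gz)\le t\}$ is large by Proposition~\ref{pr:N}(a), and so is the event $\{q_\eta(gx)\le t\}$, which contains it. By monotonicity in $\eta$, this last event is large for every $\eta>0$. Therefore $N(x)\le N(z)$, which contradicts~\eqref{eq:strict}.
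\end{proof}

\begin{corollary}\label{co:ensembles}
Let $A$ be a random matrix with $d$ columns, such that $A\sigma$ has the same law as $A$ for every $\sigma\in G_d$. For every convex function $f$ and every $j\ge0$, with the constants of Theorem~\ref{th:orbit},
\[
\PP\left(\begin{array}{l}
\ker A\text{ is $\kappa$-spread, }f\text{ recovers }\Lev{j+\varepsilon d}\text{ from }A,\\
\text{and }\norm{\cdot}_1\text{ does not recover }\Lev{j}\text{ from }A
\end{array}\right)\le Ce^{-cd}.
\]
\end{corollary}

\begin{proof}
We replace $A$ by $Ag^{-1}$, where $g$ is independent of $A$, and we condition on $A$. The first and the third conditions do not depend on $g$. When they hold, $\ker A$ contains a nonzero $\kappa$-spread vector $h$ that satisfies~\eqref{eq:nsp} with $|S|\le j$. Since $gh\in\ker(Ag^{-1})$, Theorem~\ref{th:orbit} bounds the probability of the second condition.
\end{proof}

A matrix with a small enough restricted isometry constant of order proportional to $d$ has a $\kappa$-spread kernel, with $\kappa$ independent of $d$ \cite[Chap.~6]{FR}. So Corollary~\ref{co:ensembles} applies to every such matrix after a random signed permutation of its columns. It also applies to matrices with i.i.d.\ symmetric subgaussian entries and a number of rows proportional to $d$ \cite[Chap.~9]{FR}.

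\begin{remark}
Some spreading hypothesis is necessary. Let $d\ge6$ be even, and let
\[
h=\Bigl(1,\frac1{d-1},\dots,\frac1{d-1}\Bigr),
\]
which satisfies~\eqref{eq:nsp} with $|S|=1$. Let $f$ be the weighted $\ell_1$ norm with weight $1$ on half of the coordinates and weight $4$ on the others. With probability $1/2$, the large entry of $gh$ has weight~$1$. In that case $f(gh)\ge7/2$, whereas any $\lfloor d/6\rfloor$ coordinates contribute at most $5/3<7/4$ to $f(gh)$. Then $f$ recovers $\Lev{d/6}$ along $gh$.
\end{remark}

\section{Optimality of the $\ell_1$ norm for Gaussian measurements}\label{sec:gaussian}

Corollary~\ref{co:ensembles} loses $\varepsilon d$ in sparsity, so it says nothing when $k=o(d)$. We treat that regime in~\S\ref{ss:sparse} and prove~\eqref{eq:main} in~\S\ref{ss:main}. We turn to low-rank matrices in~\S\ref{ss:nuclear}. The \emph{Gaussian width} of a compact set $K$ is $w(K)=\EE\max_{z\in K}\langle\xi,z\rangle$, where $\xi$ is a Gaussian vector. Facts (G1)--(G4) are stated in~\S\ref{ss:classical}.

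\subsection{The optimal constant for very sparse vectors}\label{ss:sparse}

\begin{theorem}\label{th:sparse}
For every $\theta\in(0,1)$, there are $\eta,c>0$ with the following property. Let $k$ be an integer with $1\le k\le\eta d$, and let $A$ be an $m\times d$ Gaussian matrix with
\[
m\le2e\,\theta\,k\log(d/k).
\]
Let $X$ be the set of vectors of $\{0,1\}^d$ with exactly $k$ ones. Then, for every convex function $f$ on $\RR^d$,
\[
\PP(f\text{ recovers }X\text{ from }A)\le e^{-ck\log(d/k)} .
\]
\end{theorem}

Together with Proposition~\ref{pr:upper}, this shows that $(2e+o(1))\,k\log(d/k)$ measurements are necessary and sufficient as $k/d\to0$. The lower bound allows the regularizer to use the exact sparsity, amplitudes and norm of the signal. In particular, it covers the function $x\mapsto\mathcal L_0(x/\sqrt k)$ obtained from \cite{CDL}.

\begin{proof}
Put $L=\log(d/k)$. Asymptotic notation refers to $L\to\infty$, and is uniform in $k$ and $f$. Adding rows can only help recovery, so we assume that $m=\lfloor2e\theta kL\rfloor$. Then $m\to\infty$ and $k=o(m)$. We fix $\delta>0$ and an integer $M$ such that
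\begin{equation}\label{eq:choice}
(1+\delta)\sqrt\theta<1-2\sqrt{e/M}.
\end{equation}

We select $M+1$ disjoint groups of coordinates, each made of $k$ disjoint blocks of size $b=\lfloor d/((M+1)k)\rfloor$. For $a=0,\dots,M$, let $X_a\subset X$ be the set of the $b^k$ vectors having a single one in each block of group $a$. Let $\mu_a\in\RR\cup\{+\infty\}$ be a median of $f$ on $X_a$. We number the groups so that $\mu_0$ is the largest median, and we put
\[
X_0^+=X_0\cap\{f\ge\mu_0\},\qquad X_a^-=X_a\cap\{f\le\mu_0\},\qquad K=\frac1M\sum_{a=1}^M\co X_a^- .
\]
Each of the sets $X_0^+$ and $X_a^-$ has at least $b^k/2$ elements. The set $K$ is disjoint from $X_0^+$, and $f\le\mu_0$ on $K$. Hence $f$ does not recover $X$ if $Ax\in AK$ for some $x\in X_0^+$. We show that $AK$ contains a large ball, and that some $Ax$ lies in this ball.

\step We bound the inradius of $AK$ from below. For a Gaussian vector $\xi$, let $D$ be the difference between the maxima of $\langle\xi,\cdot\rangle$ over $X_a$ and over $X_a^-$. The maximizer over $X_a$ is uniformly distributed, so $\PP(D=0)\ge1/2$. As $D$ is $2\sqrt k$-Lipschitz, (G1) gives $(\EE D)^2/2\le\operatorname{Var}D\le4k$. Moreover, $w(X_a)$ is $k$ times the expected maximum of $b$ independent standard normal variables. Therefore
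\[
w(K)=\frac1M\sum_{a=1}^Mw(X_a^-)=(1+o(1))\,k\sqrt{2L}.
\]
The groups being disjoint, $\norm{z}\le\sqrt{k/M}$ on $K$. By (G2) and (G1), outside an event of probability at most $e^{-m/2}$,
\begin{equation}\label{eq:inradius}
\min_{\norm u=1}\max_{z\in K}\langle u,Az\rangle\ge w(K)-2\sqrt{mk/M}\ge\bigl(1-2\sqrt{e/M}-o(1)\bigr)k\sqrt{2L}.
\end{equation}
The compact convex set $AK$ then contains the centered ball with this radius.

\step We find $x\in X_0^+$ such that $Ax$ is short. Let $Y$ be the number of $x\in X_0$ with $\norm{Ax}^2\le km/e$. By Cram\'er's theorem,
\[
\EE Y=b^k\,\PP(\chi_m^2\le m/e)=b^ke^{-m/(2e)+o(m)} .
\]
Given $x\in X_0$, at most $\binom kjb^{k-j}$ vectors $x'\in X_0$ share exactly $j$ ones with $x$. For these, the corresponding coordinates of $Ax/\sqrt k$ and $Ax'/\sqrt k$ have correlation $j/k$. Lemma~\ref{le:pair} gives
\begin{align*}
\EE Y^2&\le b^k\sum_{j=0}^k\binom kjb^{k-j}e^{-(2-j/k)m/(2e)}\\
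&=b^{2k}e^{-m/e}\bigl(1+e^{m/(2ek)}/b\bigr)^k\le2^kb^{2k}e^{-m/e},
\end{align*}
because $e^{m/(2ek)}\le e^{\theta L}\le b$ for large $L$. By the Cauchy--Schwarz inequality,
\[
\PP(Y>0)\ge(\EE Y)^2/\EE Y^2\ge e^{-o(m)}.
\]
Independent uniform permutations within the blocks preserve the law of $A$, and they carry any given $x\in X_0$ into $X_0^+$ with probability at least $1/2$. So the variable $Z=\min_{x\in X_0^+}\norm{Ax}/\sqrt k$ satisfies $\PP(Z\le\sqrt{m/e})\ge e^{-o(m)}$. It is a $1$-Lipschitz function of $A$. By (G1), outside an event of probability at most $e^{-\delta^2m/(4e)+o(m)}$,
\begin{equation}\label{eq:short}
\min_{x\in X_0^+}\norm{Ax}\le(1+\delta)\sqrt{km/e}\le(1+\delta)\sqrt\theta\;k\sqrt{2L}.
\end{equation}

\step For large $L$, the inequalities \eqref{eq:choice}, \eqref{eq:inradius} and~\eqref{eq:short} imply that $Ax\in AK$ for some $x\in X_0^+$. The two exceptional events have total probability at most $e^{-ckL}$, with $c>0$ depending only on $\theta$.
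\end{proof}

\subsection{All sparsity levels}\label{ss:main}

\begin{theorem}\label{th:main}
For every $\varepsilon\in(0,1)$, there are $C,c>0$ with the following property. Let $1\le m<d$ and $1\le k\le d$ be integers, and let $A$ be an $m\times d$ Gaussian matrix. Then, for every convex function $f:\RR^d\to\RR\cup\{+\infty\}$,
\[
\PP\bigl(f\text{ recovers }\Lev{k}\text{ from }A,\text{ and }\norm{\cdot}_1\text{ does not recover }\Lev{(1-\varepsilon)k}\text{ from }A\bigr)\le Ce^{-cm}.
\]
\end{theorem}

\begin{proof}
Put $\theta=1-\varepsilon/3$ and $L=\log(d/k)$. Let $\eta$ be given by Theorem~\ref{th:sparse}. We decrease it, if necessary, so that $\log(1/\eta)\ge6/\varepsilon$.

\step Suppose that $k\le\eta d$ and $m\le2e\theta kL$. Then Theorem~\ref{th:sparse} gives the bound, since $kL\ge m/(2e)$.

\step Suppose that $k\le\eta d$ and $m>2e\theta kL$. Put $j=\lfloor(1-\varepsilon)k\rfloor$. If $j=0$, the event is empty. Otherwise, as $t\mapsto t\log(d/t)$ increases on $(0,d/e]$,
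\[
e\,j\log(d/j)+4j\le e(1-\varepsilon)kL+5k\le e(1-2\varepsilon/3)kL\le\frac{1-2\varepsilon/3}{1-\varepsilon/3}\cdot\frac m2 .
\]
By Proposition~\ref{pr:upper}, the $\ell_1$ norm fails to recover $\Lev{j}$ with probability at most $2e^{-\varepsilon m/6}$.

\step Suppose that $k>\eta d$. If $m<k$, then $\ker A$ contains a nonzero vector of $\Lev{k}$, and the event is empty. So we assume that $m\ge\eta d$. For every $\lambda>0$, the set $\Omega=\{h\in\Sph\mid\norm{h}_1\le\kappa\sqrt d\}$, if nonempty, satisfies
\[
w(\Omega)\le\sqrt d\,\Bigl(\lambda\kappa+\bigl(\EE(|\xi_1|-\lambda)_+^2\bigr)^{1/2}\Bigr).
\]
We choose $\lambda$ large and then $\kappa$ small, depending only on $\eta$, so that the right-hand side is at most $\sqrt{\eta d}/4$. By (G3), $\ker A$ is $\kappa$-spread with probability at least $1-e^{-m/10}$. We conclude by Corollary~\ref{co:ensembles}, applied with $j=(1-\varepsilon)k$ and with $\varepsilon\eta$ in place of $\varepsilon$.
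\end{proof}

The function $f$ may depend on $d$, $m$ and $k$. By a union bound, the conclusion persists, with $c/2$ in place of $c$, when $f$ is selected after seeing $A$ from a fixed list of at most $e^{cm/2}$ convex functions.

\subsection{The rank function and the nuclear norm}\label{ss:nuclear}

Definition~\ref{de:recovery} applies to subsets of $\RR^{d\times d}$. We denote the nuclear norm by $\norm{\cdot}_*$ and the Frobenius norm by $\norm{\cdot}$.

\begin{corollary}\label{co:nuclear}
For every $\varepsilon\in(0,1)$, there are $C,c>0$ with the following property. Let $\mathcal A:\RR^{d\times d}\to\RR^m$ be a Gaussian linear map, let $j\ge0$ be an integer, and let $f$ be a convex function on $\RR^{d\times d}$. The probability that $f$ recovers the matrices of rank at most $j+\varepsilon d$ from $\mathcal A$, while $\norm{\cdot}_*$ does not recover those of rank at most $j$, is at most $Ce^{-cd}$.
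\end{corollary}

\begin{proof}
By increasing $C$, we may assume that $\varepsilon d\ge1$. If $m<d\lfloor\varepsilon d\rfloor$, then $\ker\mathcal A$ contains a nonzero matrix of rank at most $\varepsilon d$, and the event is empty. So we assume that $m\ge\varepsilon d^2/2$.

Put $\kappa=\sqrt\varepsilon/12$. A Gaussian $d\times d$ matrix has expected operator norm at most $2\sqrt d$. Hence the set $\{H\mid\norm H=1,\ \norm H_*\le\kappa\sqrt d\}$, if nonempty, has Gaussian width at most $2\kappa d\le\sqrt m/4$. By (G3), with probability at least $1-e^{-m/10}$, every matrix of $\ker\mathcal A$ has a $\kappa$-spread vector of singular values.

Fix a map $\mathcal A$ with this property for which the nuclear norm fails. Then $\norm{X+H}_*\le\norm X_*$ for some $X$ of rank at most $j$ and some nonzero $H\in\ker\mathcal A$. Let $x$ and $h$ be their vectors of singular values, in nonincreasing order. As in \cite{OMFH}, Mirsky's inequality $\norm{x-h}_1\le\norm{X+H}_*$ \cite{Mirsky} shows that $h$ satisfies~\eqref{eq:nsp} with $|S|\le j$.

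Let $U,V$ be independent uniformly distributed orthogonal matrices. Replacing $\mathcal A$ by $\mathcal A(U^\top\cdot\,V)$ preserves the Gaussian law and both properties above. The new kernel contains $UHV^\top$, which has the law of $U\diag(gh)V^\top$, with $g$ independent of $(U,V)$. We condition on $(U,V)$ and apply Theorem~\ref{th:orbit} to the convex function $v\mapsto f(U\diag(v)V^\top)$.
\end{proof}

\section{Conclusion}

Convex minimization recovers all $k$-sparse vectors from $2k$ Gaussian measurements if the regularizer is built from the matrix. If the regularizer is fixed beforehand, we have shown that it cannot outperform the $\ell_1$ norm by a factor $1+\varepsilon$ in sparsity, except with exponentially small probability. For $k=o(d)$, the optimal number of measurements is $(2e+o(1))\,k\log(d/k)$.

Our results have three limitations. The constants in Theorem~\ref{th:orbit}, and hence in Theorem~\ref{th:main}, are not explicit. The results for non-Gaussian matrices and for the nuclear norm are informative only when the sparsity or the rank is proportional to $d$. Finally, we do not know how much information about the matrix a regularizer needs in order to beat the $\ell_1$ norm, beyond the lower bound of order $m$ bits that follows from Theorem~\ref{th:main}.

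\appendix

\section{Appendix}\label{sec:appendix}

\subsection{Classical inequalities}\label{ss:classical}

\paragraph{Concentration on signed permutations.}
If $F:G_d\to\RR$ is $1$-Lipschitz for $\Delta$, then
\begin{equation}\label{eq:azuma}
\PP(F-\EE F\ge t)\le e^{-t^2/(8d)},\qquad\forall t\ge0 .
\end{equation}
This is Maurey's martingale argument \cite{Maurey,Ledoux}. Reveal $ge_1,\dots,ge_d$ in turn. Two possible values of $ge_i$ are exchanged by a signed transposition or a sign change, which fixes the earlier values and moves $g$ by at most $2$. So the martingale increments are at most $2$ in absolute value, and Azuma's inequality applies.

Applying~\eqref{eq:azuma} to $\pm\Delta(\cdot,\cE)$, we get, for two events $\cE,\cE'$ at distance at least $t$,
\begin{equation}\label{eq:twosets}
\PP(\cE)\,\PP(\cE')\le e^{-t^2/(16d)}.
\end{equation}

\paragraph{The Sauer--Shelah lemma \cite{Sauer,Shelah}.}
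A subset of $\{-1,1\}^W$ with more than $\sum_{i\le r}\binom{|W|}{i}$ elements projects onto $\{-1,1\}^{J}$ for some $J\subset W$ with $|J|>r$.

\paragraph{Gaussian inequalities.}
Let $\xi$ be a Gaussian vector and $A$ an $m\times d$ Gaussian matrix.
\begin{enumerate}
\item[(G1)] If $F$ is $\Lambda$-Lipschitz, then $\operatorname{Var}F(\xi)\le\Lambda^2$ and $\PP(F(\xi)-\EE F(\xi)\ge t)\le e^{-t^2/(2\Lambda^2)}$ for $t\ge0$ \cite{Ledoux}. Consequently, $\PP(F(\xi)\le a)\,\PP(F(\xi)\ge a+t)\le e^{-t^2/(4\Lambda^2)}$.
\item[(G2)] If $K$ is compact and $\norm z\le\rho$ on $K$, then \cite{Gordon85}
\[
\EE\min_{\norm u=1}\max_{z\in K}\langle u,Az\rangle\ge w(K)-\rho\sqrt m .
\]
\item[(G3)] If $\Omega\subset\Sph$ is closed and $w(\Omega)\le\sqrt m/4$, then $\PP(\ker A\cap\Omega\ne\emptyset)\le e^{-m/10}$. This follows from (G1) and Gordon's bound $\EE\min_{h\in\Omega}\norm{Ah}\ge m/\sqrt{m+1}-w(\Omega)$ \cite{Gordon88}.
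\item[(G4)] Let $\mathcal D\subset\RR^d$ be a polyhedral convex cone that is not a subspace, with polar cone $\mathcal D^\circ$ and conic intrinsic volumes $v_0,\dots,v_d$. For $m<d$, we have
\[
\PP(\ker A\cap\mathcal D\ne\{0\})=2(v_{m+1}+v_{m+3}+\cdots).
\]
The law of $\operatorname{dist}(\xi,\mathcal D^\circ)^2$ is the mixture of the laws $\chi^2_i$ with weights $v_i$ \cite{ALMT,MT}.
\end{enumerate}

\subsection{Two correlated Gaussian vectors}

\begin{lemma}\label{le:pair}
Let $(\xi_i,\xi_i')$, $i=1,\dots,m$, be independent pairs of jointly normal standard variables with correlation $r\in[0,1]$. Then
\[
\PP\bigl(\norm\xi^2\le m/e\text{ and }\norm{\xi'}^2\le m/e\bigr)\le e^{-(2-r)m/(2e)} .
\]
\end{lemma}

\begin{proof}
For $\lambda\ge0$, Markov's inequality applied to $\exp(-\lambda(\norm\xi^2+\norm{\xi'}^2)/2)$ bounds the probability by
\[
e^{\lambda m/e}\bigl((1+\lambda)^2-\lambda^2r^2\bigr)^{-m/2}.
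\]
We put $s=1-r$, $a=e-1$ and $\lambda=a(1+s)/2$. It suffices to prove that $(1+\lambda)^2-\lambda^2r^2\ge e^{1+s}$. As $s\in[0,1]$, we have
\begin{align*}
(1+\lambda)^2-\lambda^2r^2&=e+as+\frac{a^2}{4}\,s(2+3s-s^3)\ge e+as+\frac{a^2}2(s+s^2),\\
e^{1+s}&\le e\bigl(1+s+(e-2)s^2\bigr)=e+(a+1)s+(a^2-1)s^2 .
\end{align*}
The difference between the two right-hand sides is $(a^2/2-1)\,s(1-s)\ge0$.
\end{proof}

\subsection{An upper bound for the $\ell_1$ norm}

The constant $2e$ in the next statement is due to Donoho and Tanner \cite{DT}. We include a proof because we need a bound that holds for all values of the parameters.

\begin{proposition}\label{pr:upper}
Let $1\le j\le d$ and $1\le m<d$ be integers, and let $A$ be an $m\times d$ Gaussian matrix. Then
\[
\PP\bigl(\norm{\cdot}_1\text{ does not recover }\Lev{j}\text{ from }A\bigr)\le2\exp\Bigl(-\frac m2+e\,j\log\frac dj+4j\Bigr).
\]
\end{proposition}

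\begin{proof}
By~\eqref{eq:nsp}, failure implies that $\ker A$ contains a nonzero vector of one of the cones
\[
\mathcal D=\{h\mid\langle s,h\rangle+\norm{h_{-S}}_1\le0\},
\]
where $|S|=j$ and $s$ is a sign vector with support $S$. There are at most $(2ed/j)^j$ such cones.

Put $\lambda^2=2\log(d/j)$ and $a=(1-1/e)/2$, so that $\EE e^{a\chi_i^2}=e^{i/2}$. The cone $\mathcal D^\circ$ contains every $y$ with $y_S=\lambda s$ and $\norm{y_{-S}}_\infty\le\lambda$. By (G4),
\begin{align*}
\PP(\ker A\cap\mathcal D\ne\{0\})&\le2e^{-m/2}\sum_iv_ie^{i/2}=2e^{-m/2}\,\EE e^{a\operatorname{dist}(\xi,\mathcal D^\circ)^2}\\
&\le2e^{-m/2}\bigl(\EE e^{a(\xi_1-\lambda)^2}\bigr)^j\bigl(\EE e^{a(|\xi_1|-\lambda)_+^2}\bigr)^{d-j}.
\end{align*}
The first expectation equals $\sqrt e\,(d/j)^{e-1}$. The second is at most $1+\sqrt e\,e^{-\lambda^2/2}=1+\sqrt e\,j/d$. We sum over the cones and use $\log(2e)+1/2+\sqrt e<4$.
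\end{proof}

\end{document}
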